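# Strongly Observable Control of Fuzzy Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Ying extended the observability of crisp languages to fuzzy languages in two ways, called observability and strong observability, and solved the supervisory control problem for the first. This paper solves it for the second. The plant and the lower and upper specifications are given by finite maxmin automata, and the closed loop must be strongly observable. We show that a solvable instance may have no finite-state solution. Nevertheless, solvability and finite-state solvability are both decidable, and both are EXPTIME-complete. When a finite-state solution exists, doubly exponentially many states and membership grades suffice. Doubly exponentially many can be necessary, even if the plant is crisp and the specifications use four grades. For two supervisors with disjoint controllable events, both problems are undecidable, even for a crisp plant and the grades 0, 1/2, 1.

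## I. Introduction

The supervisory control theory of Ramadge and Wonham [1] asks how the behavior of a discrete event system (DES) can be restricted by disabling events. When some events cannot be seen, the achievable behaviors are described by controllability together with observability [2] or, for several supervisors, co-observability [3]. Lin and Ying [4] introduced fuzzy DES to model vague states and transitions. Their control under full observation was developed in [5] and [6].

For partial observation, Cao and Ying [7] found two generalizations of crisp observability. A fuzzy language is *observable* if some enabling degree that accounts for one string also accounts for any given string that looks the same. It is *strongly observable* if every such degree does. In a strongly observable closed loop, the supervisor knows what grade the current string will have after a controllable event. It also knows whether its own action lowers that grade.

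The supervisory control problem (SCP) asks for a closed loop lying between two given fuzzy languages. It is solved in [7] by means of the infimal controllable and observable superlanguage. Strong observability is characterized there and shown to be preserved by finite intersections, but it is not used for synthesis. Later algorithms include a test for a graded form of observability [8] and the computation of controllable approximations [9]. To our knowledge, the following question has not been asked:

*When can SCP be solved with a strongly observable closed loop, and what does such a solution cost?*

Ordinary SCP never needs a grade that is absent from the data. Strong observability contains a strict inequality, and this can force the supervisor to create new grades. For instances given by finite maxmin automata, our results are as follows.

1) A solvable instance may require infinitely many grades, and may have no infimal solution (Section V). This corrects a side remark in [7] on infinite intersections.

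2) Solvability and finite-state solvability are both EXPTIME-complete (Theorem 1).

3) If a finite-state solution exists, then $2^{2^{O(n\log n)}}$ grades and states suffice, where $n$ counts the states, events and grades of the instance. Some instances with four grades require $2^{2^{\Omega(n)}}$ (Theorem 2).

4) For two supervisors with disjoint controllable events, both problems are undecidable as soon as one grade strictly between 0 and 1 is allowed (Theorem 3).

The closest techniques come from automata with order constraints. Abstraction by order types and the exclusion of infinite monotone chains are used by Demri and D'Souza [10], and for trees and games in [11]–[14]. Our Lemma 2 is a version of that argument with an explicit bound on the number of values. Demri and Quaas [14] prove that nonemptiness of tree constraint automata over the integers is EXPTIME-complete. Applied to a determinized fuzzy plant, their algorithm uses exponentially many registers and gives only a doubly exponential time bound.

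We save an exponential by first letting the supervisor see the hidden events and then removing this knowledge with a minimum (Lemma 3). Closure of order constraints under minimum is a familiar tool in constraint satisfaction [15]. Theorem 3 borrows the encoding of Thue systems that Yin [16] used for exclusive-or fusion, although our fusion rule is the usual conjunctive one.

Section II recalls the model. Sections III and IV treat centralized and decentralized control, Section V gives an example, and Section VI concludes. Appendix I introduces order systems, and Appendix II contains the proofs.

## II. Preliminaries

### A. Fuzzy DES under Partial Observation

Let $E$ be a finite event set, partitioned into controllable and uncontrollable events $E_c,E_{uc}$, and also into observable and unobservable events $E_o,E_{uo}$. Let $P:E^*\to E_o^*$ be the natural projection. We write $\wedge$ and $\vee$ for infimum and supremum.

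A nonempty *fuzzy language* is a map $K:E^*\to[0,1]$ with $K(\epsilon)=1$ and $K(se)\le K(s)$. Inclusion and intersection are pointwise. A *fuzzy (maxmin) automaton* $G=(Q,E,\delta,q_0)$ has transition grades $\delta:Q\times E\times Q\to[0,1]$. They extend to strings by taking $\delta(q,\epsilon,\cdot)$ to be the indicator of $q$ and
$$\delta(q,se,q'')=\vee_{q'}\big(\delta(q,s,q')\wedge\delta(q',e,q'')\big).$$
The automaton generates $L(s)=\vee_q\delta(q_0,s,q)$. It is *crisp* if all its grades are 0 or 1.

A *supervisor* is a map $S:E_o^*\to[0,1]^E$ with $S(w)(e)=1$ for $e\in E_{uc}$. Put
$$X_S(\epsilon)=1,\qquad X_S(se)=X_S(s)\wedge S(P(s))(e).$$
The closed loop of [7] is then $L^S=L\wedge X_S$. A supervisor is *finite-state* if a finite Moore machine over $E_o$ computes it.

A language $K\subseteq L$ is *controllable* if $K(se)=K(s)\wedge L(se)$ for all $s$ and all $e\in E_{uc}$. It is *observable* (*strongly observable*) if the following holds whenever $P(s)=P(s')$, $a\in E_c$ and $K(sa),K(s')>0$: some (every) $x\in[0,1]$ with $K(sa)=K(s)\wedge L(sa)\wedge x$ also satisfies $K(s'a)=K(s')\wedge L(s'a)\wedge x$. We use two results of [7].

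**F1** [7, Theorem 1 and its proof]. A nonempty $K\subseteq L$ is a closed loop if and only if it is controllable and observable. It is then achieved by $S(w)(a)=\vee\{K(sa):P(s)=w\}$, $a\in E_c$.

**F2** [7, Proposition 2]. $K$ is strongly observable if and only if the following hold whenever $P(s)=P(s')$, $a\in E_c$, and both $K(s)\wedge L(sa)$ and $K(s')\wedge L(s'a)$ are positive:

- $K(sa)=K(s'a)$;
- $K(sa)=K(s)\wedge L(sa)$ if and only if $K(s'a)=K(s')\wedge L(s'a)$.

### B. The Supervisory Control Problem

An *instance* consists of $E_c$, $E_o$ and finite, possibly nondeterministic, fuzzy automata $G,G_a,G_l$ with rational grades. They generate nonempty languages $L,L_a,L_l$ with $L_a\subseteq L_l\subseteq L$. Let $C$ consist of their transition grades together with 0 and 1. Let $n$ be their total number of states plus $|E|+|C|$. SCP asks for a supervisor with $L_a\subseteq L^S\subseteq L_l$.

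Put $\lambda(w,a)=\vee\{L_a(sa):P(s)=w\}$. Since $L_a\subseteq L$ and $L_a$ does not increase along strings,
$$L_a\subseteq L^S\iff S(w)(a)\ge\lambda(w,a)\ \text{ for all } w\in E_o^*,\ a\in E_c.\tag{1}$$
So SCP is solvable exactly when the supervisor $\lambda$ solves it.

The *tracker* of an instance is the deterministic automaton over $E$ whose state $p(s)$ consists of three vectors with entries in $C$:

- the fuzzy state $\delta(q_0,s,\cdot)$ of $G$;
- the fuzzy state of $G_l$ after $s$;
- the supremum of the fuzzy states of $G_a$ after all strings with projection $P(s)$.

The last vector is updated by the usual observer construction. The tracker has $N\le n^n$ states, and $p(s)$ determines $L(s)$, $L(sa)$, $L_l(s)$ and $\lambda(P(s),a)$. In particular, a solvable SCP has a solution with values in $C$ and at most $n^n$ states.

## III. Strongly Observable Control

We study the following problem.

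**Strong SCP.** Given an instance, find a controllable and strongly observable $K$ with $L_a\subseteq K\subseteq L_l$.

We first restate it in terms of supervisors.

**Definition 1.** Let $w\in E_o^*$ and $a\in E_c$. The *offers* at $(w,a)$ under $S$ are the positive numbers of the form $X_S(s)\wedge L(sa)$ with $P(s)=w$. The supervisor is *uniform* if, for every $(w,a)$, either $S(w)(a)$ equals every offer or $S(w)(a)$ is strictly smaller than every offer.

An offer is the grade that $sa$ would have if its last event were fully enabled. There are finitely many offers at $(w,a)$, because each belongs to $C$ or is a decision made at a prefix of $w$.

**Lemma 1.** A nonempty $K\subseteq L$ is controllable and strongly observable if and only if $K=L^S$ for a uniform $S$. The nonzero values of $S$ can be taken among those of $K$.

*Proof:* See Appendix II.

From now on, a *solution* is a uniform supervisor with $L_a\subseteq L^S\subseteq L_l$. The only obstacle to implementing a solution is the number of its values.

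**Proposition 1.** The following are equivalent.

1) There is a finite-state solution.
2) Strong SCP is solved by a language generated by a finite fuzzy automaton.
3) There is a solution with finitely many values.

Moreover, if there is a solution with values in a finite set $D\supseteq C$, then there is one with values in $D$ and at most $(|D|+1)^{2N}$ states.

*Proof:* See Appendix II.

In two cases the obstacle does not arise.

**Proposition 2.** Suppose that $|C|\le3$ or $E_c\subseteq E_o$. If there is a solution, then there is a finite-state solution with fewer than $2|C|$ values.

*Proof:* See Appendix II.

Section V shows that four grades and one unobservable controllable event can force infinitely many values. Solvability and finite-state solvability are therefore different problems. They have the same complexity.

**Theorem 1.** It is EXPTIME-complete to decide whether an instance has a solution, and also whether it has a finite-state solution. Both problems remain EXPTIME-hard when all three automata are deterministic, the plant is crisp, and $C=\{0,\frac12,1\}$.

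*Proof:* See Appendix II.

The next theorem gives the cost of a finite-state solution.

**Theorem 2.**

1) If an instance has a finite-state solution, then it has one with at most $2^{2^{O(n\log n)}}$ states and values.
2) For every $k\ge1$ there is an instance with $n=O(k)$, deterministic automata, a crisp plant and $C=\{0,\frac13,\frac23,1\}$ that has a finite-state solution, but in which the closed loop of every solution has more than $2^{2^k-1}$ distinct grades. Every finite-state solution of it has at least $2^{2^k-1}/|E|$ states.

*Proof:* See Appendix II.

**Remark 1.** For the instances in 2), ordinary SCP is solved with the four given grades and a singly exponential number of states. The doubly exponential cost is due to strong observability alone.

## IV. Decentralized Control

Consider two supervisors $S_1,S_2$ with projections $P_1,P_2$ and controllable event sets $E_{1c},E_{2c}$. Each gives degree 1 to the events it does not control, and their decisions are combined by minimum. We assume that $E_{1c}\cap E_{2c}=\emptyset$.

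In this case the co-observability of [7, Definition 7] amounts to observability with respect to each pair $(P_i,E_{ic})$, by [7, Proposition 1 and its proof]. This suggests the following problem.

**Decentralized strong SCP.** Find $S_1,S_2$ whose closed loop lies between $L_a$ and $L_l$ and is strongly observable with respect to $(P_i,E_{ic})$ for $i=1,2$.

Without strong observability the problem is decidable. As in (1), there are least local supervisors, they are finite-state, and it suffices to test them. If $C=\{0,1\}$, their closed loop is crisp and so is automatically strongly observable. One more grade changes the situation.

**Theorem 3.** It is undecidable whether decentralized strong SCP has a solution. It is also undecidable whether it has a solution with two finite-state supervisors. Each statement holds for a suitable fixed crisp deterministic plant, with specifications whose grades lie in $\{0,\frac12,1\}$.

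*Proof:* See Appendix II.

## V. An Illustrative Example

A patient takes two doses of a drug on consecutive days, starting on a day that the physician does not know. Let $a$ denote a dose, which is controllable and unobservable. Let $b$ denote the end of a day, which is uncontrollable and observable. The plant $L$ is the crisp language of all prefixes of $b^*aba$.

Let $L_a$ be $\frac13$ on the nonempty strings of $L$. Let $L_l$ be $\frac23$ on the strings of $L$ that contain $a$, and 1 on $b^*$. Writing $x_j=S(b^j)(a)$, the specifications say that $\frac13\le x_j\le\frac23$. Ordinary SCP is solved by the constant choice $x_j=\frac13$.

After the observation $b^{j+1}$, the next dose may follow either $b^{j+1}$ or $b^jab$. The offers are 1 and $x_j$. They differ, so uniformity requires $x_{j+1}<x_j$. The solutions are therefore exactly the sequences with
$$\tfrac23\ge x_0>x_1>x_2>\cdots>\tfrac13 .$$
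The instance is solvable, but the physician has to lower the degree every day, and no finite-state solution exists.

**Remark 2.** For $i\ge1$, let $K_i$ be the closed loop of $x_j=\frac13+\frac1{3(i+j)}$. Each $K_i$ is strongly observable. Their intersection $K$ satisfies
$$K(ba)=\tfrac13<K(b)\wedge L(ba),\qquad K(aba)=\tfrac13=K(ab)\wedge L(aba),$$
so it is not strongly observable by F2. In particular, no solution has an infimal closed loop. The sentence after [7, Proposition 3], which extends that proposition to arbitrary intersections, thus holds for observability but not for strong observability. Only the former case is used in [7], so its theorems are unaffected.

## VI. Conclusion

For finite maxmin automata, we have determined the complexity of supervisory control with a strongly observable closed loop. The centralized problem is EXPTIME-complete, with or without a finite-state requirement, and the worst-case size of a smallest finite-state solution is doubly exponential. The problem for two supervisors is undecidable. We have not closed the logarithmic gap in the top exponent of Theorem 2, and we have not considered nonblocking requirements.

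## Appendix I. Order Systems

Let $R\supseteq C$ be a set of $r$ *registers*. A *valuation* is a map $v:R\to[0,1]$ with $v(c)=c$ for $c\in C$. The *type* of a valuation, or of a pair of valuations, records the outcome ($<$, $=$ or $>$) of every comparison between two of its entries. There are $2^{O(r\log r)}$ types.

**Definition 2.** An *order system* consists of a complete deterministic automaton over $E$ with $N$ states, a set of initial types, and a set of allowed pair types for each state and event. Write $p(s)$ for the state after $s$. A *model* assigns a valuation $f(s)$ to each $s\in E^*$ so that $f(\epsilon)$ has an initial type and the type of $(f(s),f(se))$ is always allowed for $(p(s),e)$. The model is *canonical* if $f(se)$ is a function of $f(s)$ and this type.

**Lemma 2.** In time $(N|E|2^{r\log r})^{O(r)}$ one can decide whether an order system has a model, and whether it has a model with finitely many values. In the first case it has a canonical model. In the second case it has a model with at most $2^{N2^{O(r\log r)}}$ values.

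*Proof:* See Appendix II.

We now associate an order system with an instance. Its automaton is the tracker. Besides $C$, it has the following $O(n)$ registers:

- $x_a$ and $z_a$ for $a\in E_c$: the decision, and a lower bound on the offers;
- $\mathrm{hi}_q$ and $\mathrm{lo}_q$ for each state $q$ of $G$: bounds on the degrees carried to $q$ by strings with the current observation;
- $t$: the least decision applied along the actual string.

For $e\in E_{uc}$, the symbol $x_e$ means the constant 1. Unprimed registers refer to $f(s)$ and primed ones to $f(se)$. The conditions, for all $a\in E_c$ and $q,q'\in Q$, are as follows.

**(C1)** Initially, $t=\mathrm{hi}_{q_0}=1$.

**(C2)** $\lambda(P(s),a)\le x_a\le z_a$.

**(C3)** Put $y=\mathrm{hi}_q\wedge\delta(q,a,q')$. If $y>0$, then $z_a\le\mathrm{lo}_q$. If $y>x_a$, then $z_a>x_a$.

**(C4)** Put $y=\mathrm{hi}_q\wedge\delta(q,e,q')\wedge x_e$. Then $\mathrm{hi}'_{q'}\ge y$. If $y>0$, then $\mathrm{lo}'_{q'}\le\mathrm{lo}_q\wedge x_e$.

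**(C5)** If $e$ is unobservable, then no register other than $t$ changes.

**(C6)** $t'=t\wedge x_e$ and $t\wedge L(s)\le L_l(s)$. If $t\wedge L(sa)>0$, then $z_a\le L(sa)$.

These conditions depend only on $p(s)$, $e$ and the types. A model is not yet a supervisor, since its decisions may depend on hidden events. The next lemma shows that this dependence can be removed.

**Lemma 3.**

1) Every solution $S$ yields a model whose values belong to $C$ or are values of $S$.
2) Every model that is canonical or has finitely many values yields a solution whose values occur in the model.

*Proof:* See Appendix II.

## Appendix II. Proofs

### Proof of Lemma 1

For $K=L^S$, the offers at $(w,a)$ are the positive numbers $K(s)\wedge L(sa)$ with $P(s)=w$. If $S$ is uniform, then $K(sa)=S(w)(a)$ for every $s$ that makes an offer, and both conditions of F2 follow. Controllability follows from F1.

Conversely, let $K$ be controllable and strongly observable, and take the supervisor of F1. By F2, all strings that make an offer at $(w,a)$ have the same value $K(sa)$. The other strings with projection $w$ have $K(sa)=0$. Hence $S(w)(a)$ is this common value, or 0 if there is no offer. It exceeds no offer, and by F2 it equals either all of them or none. ∎

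### Proof of Proposition 1

The product of $G$ with a Moore machine gives 1) ⇒ 2). A finite maxmin automaton generates finitely many grades, so Lemma 1 gives 2) ⇒ 3). It remains to prove the last assertion.

Call $s$ an *entry* of $w$ if $P(s)=w$ and $s$ is empty or ends with an observable event. The *summary* of $w$ under $S$ records two things for each tracker state $p$: whether some entry has $p(s)=p$, and the least and greatest positive values of $X_S(s)$ over such entries, if there are any. For supervisors with values in $D$ there are at most $(|D|+1)^{2N}$ summaries.

Every string with projection $w$ has the form $su$, where $s$ is an entry and $u\in E_{uo}^*$. We have $X_S(su)=X_S(s)\wedge\xi$, where $\xi$ depends only on $u$ and $S(w)$. This expression is monotone in $X_S(s)$, and it is positive exactly when both terms are. Therefore the summary of $w$ and the decision $S(w)$ determine:

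- the summary of $we$ for each $e\in E_o$;
- the numbers $\lambda(w,a)$ and the least and greatest offers at each $(w,a)$;
- whether $L^S\le L_l$ on all strings with projection $w$.

In particular, they determine whether the requirements on a solution hold at $w$.

Let $S$ be a solution, and choose a representative $w$ of each summary that occurs. Use these summaries as the states of a machine, starting from the summary of $\epsilon$. The state represented by $w$ outputs $S(w)$ and moves on $e$ to the summary of $we$. By induction, the machine's state after any observation is the summary of that observation under the new supervisor. So the new supervisor is a solution. ∎

### Proof of Proposition 2

Let $S$ be a solution. First replace $S(w)(a)$ by 0 wherever $\lambda(w,a)=0$. Each $X_S(s)$ is unchanged or becomes 0, so offers can only disappear, and $S$ remains a solution by (1). Its nonzero values are now at least the smallest positive element $c$ of $C$.

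Let $\varphi:[0,1]\to[0,1]$ be nondecreasing, fix $C$ pointwise, and be positive on $(0,1]$. Then $L^{\varphi\circ S}=\varphi\circ L^S$ still lies between $L_a$ and $L_l$, and the new offers are the images of the old ones. Uniformity can fail only if a decision $x$ and offers $y,y'$ at the same pair satisfy
$$x<y\quad\text{and}\quad\varphi(x)=\varphi(y)<\varphi(y').\tag{2}$$

If $|C|\le3$, let $\varphi$ fix $[0,c]$ and send $(c,1]$ to 1. Then (2) would force $\varphi(y)=1$, which is impossible. The new solution has values in $C$.

If $E_c\subseteq E_o$, let $\varphi$ send each open interval between consecutive elements of $C$ to its midpoint. Then (2) forces $y\notin C$, so $y=X_S(s)$ for a string $s$ making that offer. But $X_S(s)$ now depends only on $P(s)$, so no offer exceeds $y$. This contradicts (2).

Proposition 1 completes both cases. ∎

### Proof of Lemma 2

*Arbitrary models.* Consider the following game. The controller chooses an initial type. At a position $(p,\tau)$, the environment chooses an event $e$. The controller answers with a pair type that is allowed for $(p,e)$ and has first half $\tau$. Play continues from the next automaton state and the second half of that type. The controller loses if it cannot move.

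A model gives a strategy that never loses. Conversely, such a strategy labels the edges of the tree $E^*$ with compatible types. Any valuation of type $\tau$ extends to a pair of any prescribed type with first half $\tau$, because $[0,1]$ is dense and 0 and 1 are registers. Fixing one extension for each valuation and pair type gives a canonical model. So the first question is a finite safety game.

*Models with finitely many values.* A *thread* on an infinite branch starts at some node and selects one register at that node and at each later node. It is *bad* if its values are monotone and not eventually constant. Badness depends only on the types along the branch. A nondeterministic Büchi automaton with $O(r)$ states recognizes the type sequences that have a bad thread: it guesses the thread and its direction.

A Büchi automaton with $m$ states has an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities [17]. Parity games have positional winning strategies, and those with $M$ positions and $d$ priorities are solvable in time $M^{O(d)}$ [18]. We can thus decide, within the stated time, whether the controller can play forever and avoid all bad threads. A model with finitely many values gives such a strategy.

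Conversely, suppose that the controller wins. Fix a positional winning strategy in the product game and a model $f$ realizing it. The *class* of a node $s$ is the product position reached after $s$. There are at most $h=N2^{O(r\log r)}$ classes. The class of $s$ and the event $e$ determine both the type of $(f(s),f(se))$ and the class of $se$.

A *point* is a pair $(s,i)\in E^*\times R$, and its value is $f(s)(i)$. Two points are *adjacent* if their nodes are equal or are parent and child. A *climb* is a finite sequence of successively adjacent points with nondecreasing values.

*Claim.* A climb has at most $H=2r^{hr^2+1}$ strict steps.

Using the constant registers, extend the climb so that it starts at $(\epsilon,0)$ and ends at $(\epsilon,1)$. An *$s$-segment* is a maximal block of consecutive points whose nodes have prefix $s$. It starts at some $(s,i)$ and ends at some $(s,j)$. Its *span* is $[f(s)(i),f(s)(j)]$, and its *label* is the class of $s$ together with $(i,j)$. Its *children* are the $se$-segments inside it, for $e\in E$.

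Between consecutive visits to $s$, an $s$-segment either makes one step, or enters a child, traverses it and returns. At most $r$ values occur at $s$. Hence a segment has at most $r-1$ children whose span has positive length, and at most $2(r-1)$ strict steps outside its children.

Call a segment *proper* if its span has positive length and differs from the span of each child. The smallest segment containing a given strict step is proper. Under inclusion, the proper segments form a tree with branching at most $r-1$.

Suppose that two nested proper segments, at nodes $s$ and $su$ with $u\ne\epsilon$, have the same label. The inner span is strictly contained in the outer one, so
$$f(s)(i)<f(su)(i)\quad\text{or}\quad f(su)(j)<f(s)(j).$$
In the first case, take the first point of every segment in the nested sequence from the outer one to the inner one. These points select one register at each node from $s$ to $su$. The selection starts and ends with $i$, and its values are nondecreasing and not constant. Since $s$ and $su$ have the same class, the types along $u$ repeat on the branch $su^\omega$. Repeating the selection gives a bad thread, a contradiction. In the second case, the last points give a nonincreasing bad thread in the same way.

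So the tree of proper segments has at most $hr^2$ levels and at most $r^{hr^2}$ nodes. This proves the claim.

Let $\rho(s,i)\le H$ be the largest number of strict steps in a climb ending at $(s,i)$. For adjacent points, equal values give equal $\rho$, and a larger value gives a larger $\rho$. Thus $\rho$ induces the same types as $f$. In particular, $\rho(s,c)$ is independent of $s$ for $c\in C$. Compose $\rho$ with a strictly increasing map from $\{0,\dots,\rho(\epsilon,1)\}$ to $[0,1]$ that sends each $\rho(\epsilon,c)$ to $c$. The result is a model with at most $H+1$ values. ∎

### Proof of Lemma 3

1) For $w=P(s)$, put $t=X_S(s)$ and $x_a=S(w)(a)$. Let $z_a$ be the least offer at $(w,a)$, and put
$$\mathrm{hi}_q=\max\{X_S(s')\wedge\delta(q_0,s',q):P(s')=w\},$$
$$\mathrm{lo}_q=\min\{X_S(s'):P(s')=w,\ X_S(s')\wedge\delta(q_0,s',q)>0\}.$$
These sets of numbers are finite, and an empty minimum is taken to be 1. Conditions (C1), (C2), (C5) and (C6) follow from the definitions and (1).

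In (C3) and (C4) there is nothing to prove if $y=0$. If $y>0$, choose strings $s^+$ and $s^-$ attaining $\mathrm{hi}_q$ and $\mathrm{lo}_q$.

For (C3), the string $s^-$ makes an offer of at most $\mathrm{lo}_q$, so $z_a\le\mathrm{lo}_q$. The string $s^+$ makes an offer of at least $y$. If $y>x_a$, then uniformity gives $z_a>x_a$. For (C4), the strings $s^+e$ and $s^-e$ witness the two inequalities.

2) Let $f$ be the model. For every $w$, the set $\{f(s):P(s)=w\}$ is finite. This is clear if $f$ has finitely many values. If $f$ is canonical, it follows by induction on $|w|$: a valuation has finitely many successors, and an unobservable event can only replace $t$ by a value already present.

Let $F(w)$ be the componentwise minimum of this set, with the register $t$ omitted.

For fixed $w$ and $e$, conditions (C2)–(C4) together are preserved by finite componentwise minima. Indeed, weak inequalities between minima of registers and constants are preserved, and a premise $y>0$ that holds for the minimum holds for every member of the family. It remains to check the last implication in (C3). Suppose that $\min_jy^j>\xi=\min_jx_a^j$. For each $j$ there are two cases:

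- if $x_a^j>\xi$, then $z_a^j>\xi$ by (C2);
- if $x_a^j=\xi$, then $y^j>x_a^j$, so $z_a^j>\xi$ by (C3).

Since the family is finite, $\min_jz_a^j>\xi$.

By (C5), the minimum of the pairs $(f(s),f(se))$ over $P(s)=w$, with $t$ omitted, is $(F(w),F(wP(e)))$. Hence this pair satisfies (C2)–(C4).

Define $S(w)(a)=F(w)(x_a)$. By (C2) and (1), $L_a\subseteq L^S$. Since $S(P(s))(a)\le f(s)(x_a)$, induction gives $X_S(s)\le f(s)(t)$. So $L^S\subseteq L_l$ by (C6).

Next we show by induction on $s$ that, whenever $\gamma=X_S(s)\wedge\delta(q_0,s,q)>0$,
$$F(P(s))(\mathrm{hi}_q)\ge\gamma\quad\text{and}\quad F(P(s))(\mathrm{lo}_q)\le X_S(s).\tag{3}$$
For $s=\epsilon$, use (C1) and (C5). For $se$ and $q'$, choose $q$ with $\delta(q_0,se,q')=\delta(q_0,s,q)\wedge\delta(q,e,q')$. By the induction hypothesis, the number $y$ in (C4) is at least $X_S(se)\wedge\delta(q_0,se,q')>0$. Both inequalities then follow from (C4).

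Finally, let $\gamma=X_S(s)\wedge L(sa)$ be an offer at $(w,a)$, and read the registers in $F(w)$. Choose $q,q'$ with $L(sa)=\delta(q_0,s,q)\wedge\delta(q,a,q')$. By (3), the number $y$ in (C3) is at least $\gamma>0$, so $z_a\le\mathrm{lo}_q\le X_S(s)$. Condition (C6) at $s$ gives $z_a\le f(s)(z_a)\le L(sa)$. Thus $x_a\le z_a\le\gamma$ for every offer $\gamma$.

If some offer exceeds $x_a$, then so does its $y$. Then $z_a>x_a$, and every offer exceeds $x_a$. Hence $S$ is uniform. ∎

### Proof of Theorems 1 and 2

*Upper bounds.* The order system of an instance has $N\le n^n$ and $r=O(n)$, and it can be constructed in exponential time. By Lemmas 2 and 3, it has a model if and only if the instance has a solution. By Lemma 3 and Proposition 1, it has a model with finitely many values if and only if the instance has a finite-state solution. Lemma 2 decides both questions in time $2^{O(n^2\log n)}$.

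In the finite case, the lemmas give a solution with $2^{2^{O(n\log n)}}$ values. Proposition 1 then gives a bound of the same form on the number of states.

*A plant for both lower bounds.* Let $\Sigma_0$ be a finite set whose elements are each declared *existential* or *universal*, and put $\Sigma=\Sigma_0\times\{0,1\}$. Let $B_1,\dots,B_k$ be complete deterministic automata over $\Sigma$. Let $W$ be the set of words accepted by all of them.

The observable events are those of $\Sigma\cup\{\#\}$, and they are uncontrollable. The events $h_0,\dots,h_k$ are unobservable and uncontrollable. The events $a,b,m,d,c_1,\dots,c_k,g$ are unobservable and controllable.

The plant is crisp and deterministic, with initial state $\iota$. It contains disjoint copies of the $B_i$ and the following transitions.

- $\iota\xrightarrow{a}I_0$, $\iota\xrightarrow{b}O$ and $\iota\xrightarrow{h_0}T$. For $i\ge1$, the event $h_i$ leads from $\iota$ to the initial state of $B_i$.
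- $T$ loops on every letter of $\Sigma$, and $T\xrightarrow{m}Z$.
- For existential $\sigma$, both $I_0$ and $O$ loop on $(\sigma,0)$ and $(\sigma,1)$.
- For universal $\sigma$, the letter $(\sigma,0)$ takes $I_0$ to $I_0$ and $Z$ to $O$. The letter $(\sigma,1)$ takes $Z$ to $I_0$ and $O$ to $O$.
- For $1\le i\le k$, the event $d$ takes every accepting state of $B_i$ to $D_i$. Also $D_i\xrightarrow{c_i}\bot$ and $I_{i-1}\xrightarrow{c_i}I_i$.
- $I_k\xrightarrow{g}J\xrightarrow{\#}I_k$ and $O\xrightarrow{\#}O'\xrightarrow{\#}O'$. The event $g$ takes both $O$ and $O'$ to $\bot$.

Fix a supervisor $S$. For $w\in\Sigma^*$, exactly one string with projection $w$ reaches $I_0$, and exactly one reaches $O$. Let $\alpha(w)$ and $\beta(w)$ be their closed-loop grades, and put $\mu(w)=S(w)(m)$. Then $\alpha(\epsilon)=S(\epsilon)(a)$ and $\beta(\epsilon)=S(\epsilon)(b)$. Existential letters preserve the pair $(\alpha,\beta)$. For universal $\sigma$,
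$$(\alpha,\beta)(w(\sigma,0))=(\alpha(w),\mu(w)),\qquad(\alpha,\beta)(w(\sigma,1))=(\mu(w),\beta(w)).\tag{4}$$

For fixed $w\in\Sigma^*$, put
$$\gamma_0=\alpha(w),\quad\gamma_i=\gamma_{i-1}\wedge S(w)(c_i),\qquad y_0=\gamma_k,\quad y_{j+1}=y_j\wedge S(w\#^j)(g).$$
All offers for $a,b,m,d$ equal 1, so uniformity imposes nothing on these events. The remaining offers are the nonzero numbers in the following table.

| Pair | Offers |
|---|---|
| $(w,c_i)$ | $\gamma_{i-1}$, and also $S(w)(d)$ if $B_i$ accepts $w$ |
| $(w\#^j,g)$, $j\ge0$ | $y_j$ and $\beta(w)$ |

For a given $\theta>0$, let $G_a$ be a copy of the plant in which $I_0\xrightarrow{c_1}I_1$ has grade 0 and every other transition has grade $\theta$. By (1), this requires decisions of at least $\theta$ at the following pairs and nothing else:

- $(\epsilon,a)$, $(\epsilon,b)$, $(w,m)$ and $(w\#^j,g)$;
- $(w,d)$ and $(w,c_i)$, whenever $B_i$ accepts $w$.

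Each application below raises a few grades of $G_a$. Decisions that we do not specify are 0.

*Hardness in Theorem 1.* Acceptance by polynomial-space alternating Turing machines is EXPTIME-complete [19]. We may assume that every nonaccepting configuration has two moves, possibly equal. Let $\Sigma_0$ consist of the triples (nonaccepting state, head position, scanned symbol), which are existential or universal according to the state. The letter $(\sigma,j)$ asserts that $\sigma$ is the current triple and selects move $j$.

As in Kozen's reduction [20], one automaton follows the state and head position, and one automaton follows each tape cell. Each moves to a rejecting sink when a letter contradicts what it stores. The first accepts in accepting machine states, and the others accept outside their sinks. Thus $W$ describes the computation paths from the initial configuration to an accepting one.

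Define the *good* words inductively. Words of $W$ are good. A word $w$ is good if some $w(\sigma,j)$ with $\sigma$ existential is good, or if both $w(\sigma,0)$ and $w(\sigma,1)$ are good for some universal $\sigma$. The machine accepts if and only if $\epsilon$ is good. Good words describe correct paths, so for each $w$ there is at most one $\sigma$ for which some $w(\sigma,j)$ is good.

Take $\theta=\frac12$, and raise the grade of $\iota\xrightarrow{b}O$ in $G_a$ to 1. Let $G_l$ be the plant with the grade of $\iota\xrightarrow{a}I_0$ lowered to $\frac12$. The added requirements are $\alpha(\epsilon)=\frac12$ and $\beta(\epsilon)=1$. The construction takes polynomial time.

Suppose that $S$ is a solution. We claim that $\alpha(w)=\frac12$ implies $\beta(w)=\frac12$ for every good $w$. If $w\in W$ and $\alpha(w)=\frac12$, then $y_0=\frac12$ is an offer at $(w,g)$. The decision there is at least $\frac12$, so uniformity forces the other offer $\beta(w)$ to equal $\frac12$. The inductive step is immediate for existential letters and follows from (4) for universal ones. Therefore $\epsilon$ is not good.

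Conversely, suppose that $\epsilon$ is not good. Start with $(\alpha,\beta)(\epsilon)=(\frac12,1)$. Put $\mu(w)=1$ if $(\alpha,\beta)(w)=(\frac12,1)$ and no $w(\sigma,0)$ with $\sigma$ universal is good. Otherwise put $\mu(w)=\alpha(w)$.

By induction, $(\alpha,\beta)(w)=(\frac12,1)$ only if $w$ is not good. The one case that needs checking is when $w$ has this pair and some universal $w(\sigma,0)$ is good. The pair then passes to the universal children $w(\sigma',1)$. For $\sigma'=\sigma$ this child is not good because $w$ is not good. For $\sigma'\ne\sigma$ it is not good by the uniqueness of $\sigma$. In particular, $\beta(w)\le\alpha(w)$ for $w\in W$.

Now put $S(w)(d)=\alpha(w)$ and $S(w\#^j)(g)=\beta(w)$. If $B_i$ accepts $w$, let $S(w)(c_i)$ be $\alpha(w)$ for $i<k$ and $\alpha(w)\wedge\beta(w)$ for $i=k$. All offers at $(w,c_i)$ equal $\alpha(w)$, and the decision does not exceed them. Moreover, $y_j=\beta(w)$ if $w\in W$, and $y_j=0$ otherwise. So $S$ is a solution with three values, and Proposition 1 gives a finite-state one.

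Since EXPTIME is closed under complement, both problems are EXPTIME-hard.

*The lower bound in Theorem 2.* Let $\Sigma_0=\{1,\dots,k\}$, with every element universal. The automaton $B_i$ stores bit $i$ of a counter, starts at 0, and accepts at 1. A letter with first component $j$ requires that bit $j$ be 0 and all lower bits be 1, and it flips these $j$ bits. An automaton whose bit violates the requirement moves to a rejecting sink.

Put $\ell=2^k-1$. Then $W$ consists of $2^\ell$ words of length $\ell$. Their first components form the unique counting sequence, and their second components are arbitrary.

Take $\theta=\frac13$. In $G_a$, raise to 1 the grades of the transitions inside the $B_i$ and of those labelled $h_1,\dots,h_k$ or $d$. This requires $S(w)(d)=1$ whenever some $B_i$ accepts $w$. Let $G_l$ be the plant with the grade of $\iota\xrightarrow{a}I_0$ lowered to $\frac23$. This requires $\alpha(\epsilon)\le\frac23$. Clearly $n=O(k)$.

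Let $S$ be a solution whose closed loop has finitely many grades. We show that
$$w\in W\ \text{ and }\ \alpha(w)<1\quad\Longrightarrow\quad\beta(w)<\alpha(w).\tag{5}$$
The offers at $(w,c_1)$ are 1 and $\alpha(w)$, so the decision is below $\alpha(w)$. Hence $y_0<\alpha(w)$. Also, every $y_j$ is at least $\frac13$.

If $y_j<\beta(w)$, then the two offers at $(w\#^j,g)$ differ, and uniformity gives $y_{j+1}<y_j$. So $y_0<\beta(w)$ would produce infinitely many closed-loop grades. Therefore $\beta(w)\le y_0<\alpha(w)$, which proves (5).

List $W$ lexicographically as $w_1,\dots,w_{2^\ell}$. By (4), $\alpha(w_1)=\alpha(\epsilon)<1$. Also $\beta(w_j)=\alpha(w_{j+1})$, since both equal the value of $\mu$ at the longest common prefix of $w_j$ and $w_{j+1}$. Now (5) gives
$$1>\alpha(w_1)>\alpha(w_2)>\cdots>\alpha(w_{2^\ell})>\beta(w_{2^\ell})>0.$$
These are $2^\ell+1$ grades of the closed loop. The plant is crisp, so they are all decisions of $S$. A machine state outputs at most $|E|$ values, which gives the bound on states.

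It remains to exhibit a solution with finitely many values. Put $\alpha(\epsilon)=\frac23$ and $\beta(\epsilon)=\frac12$. Let $\mu(w)$ be the midpoint of $\alpha(w)$ and $\beta(w)$ if $|w|<\ell$, and $\alpha(w)$ otherwise. With $\eta=2^{-\ell}/(6k)$, we have $\alpha(w)-\beta(w)=k\eta$ for $w\in W$. Put
$$S(w)(d)=1,\qquad S(w\#^j)(g)=\beta(w),\qquad S(w)(c_i)=\alpha(w)-i\eta\ \text{ if } B_i \text{ accepts } w.$$
These decisions take finitely many values, all greater than $\frac13$. The decision at $(w,c_i)$ is strictly below every offer. Again $y_j=\beta(w)$ if $w\in W$, and $y_j=0$ otherwise. So $S$ is a solution, and Proposition 1 applies. ∎

### Proof of Theorem 3

Fix a semigroup presentation with a finite alphabet $\Gamma$ and finitely many relations $\ell_j=r_j$. Let $\equiv$ be the congruence on $\Gamma^*$ that they generate, and let $u_0,v_0$ be distinct nonempty words. We use two known results.

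- For a suitable fixed presentation, it is undecidable whether $u_0\equiv v_0$ [21].
- For a suitable fixed presentation, it is undecidable whether the relations imply $u_0=v_0$ in all finite semigroups [22].

Let $\Gamma'$ be a primed copy of $\Gamma$, and put
$$M=\big(\{\gamma\gamma':\gamma\in\Gamma\}\cup\{\ell_jr_j'\}_j\big)^*.$$
For $u=\gamma_1\cdots\gamma_m$, write $t_u=\gamma_1\gamma_1'\cdots\gamma_m\gamma_m'\in M$.

The plant is the crisp regular language of all prefixes of $M\{a,b\}c$, where $a,b,c$ are new events. It depends only on the presentation. Supervisor 1 observes $\Gamma$ and controls $a$ and $c$. Supervisor 2 observes $\Gamma'$ and controls $b$.

Let $L_a$ be 1 on the prefixes of $t_{v_0}a$ and $\frac12$ on the other strings of the plant. Let $L_l$ be $\frac12$ on $t_{u_0}a$ and $t_{u_0}ac$, and equal to $L$ elsewhere.

Call $U\subseteq\Gamma^*$ a *separator* if it is a union of $\equiv$-classes that contains $u_0$ but not $v_0$. We claim that a solution exists if and only if a separator exists, and that a finite-state solution exists if and only if a regular separator exists.

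Let $S_1,S_2$ be a solution with closed loop $K$, and put $U=\{u:S_1(u)(a)=\frac12\}$. The specifications give $u_0\in U$ and $v_0\notin U$. Take $t\in M$ with $P_1(t)=u$ and $P_2(t)=v'$. Then $K(ta)=S_1(u)(a)$ and $K(tb)=S_2(v')(b)$, while $K(tac),K(tbc)\ge\frac12$. Applying F2 for supervisor 1 to the strings $ta,tb$ and the event $c$ gives
$$S_1(u)(a)=\tfrac12\iff S_2(v')(b)=\tfrac12.$$
The choice $t=t_v$ shows that the right side is equivalent to $v\in U$. The choice $t=t_x\ell_jr_j't_y$ then shows that $x\ell_jy\in U$ if and only if $xr_jy\in U$. Thus $U$ is a separator. It is regular if $S_1$ is finite-state.

Conversely, let $U$ be a separator. Let each supervisor give all its controllable events degree $\frac12$ when its observation, with primes removed, lies in $U$, and degree 1 otherwise. The two observations of any $t\in M$ are $\equiv$-equivalent, so
$$K(ta)=K(tb)=K(tac)=K(tbc),$$
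and either observation determines this value. Since $K(t)=1$, both conditions of F2 hold for both supervisors. The specifications are met because $u_0\in U$ and $v_0\notin U$. The supervisors are finite-state if $U$ is regular. This proves the claim.

A separator exists if and only if $u_0\not\equiv v_0$. A regular separator exists if and only if some homomorphism into a finite semigroup respects the relations and distinguishes $u_0$ from $v_0$. For one direction take the syntactic morphism of the separator, and for the other take the preimage of the image of $u_0$. The two cited results complete the proof. ∎
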